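# SOCIAL LEARNING OF A CONTINUOUS STATE WITH VANISHING WEIGHTS: A SHARP THRESHOLD FOR COMPLEMENTARY NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the social learning model of Liu, Fang, Wang and Wang, in which the weights on neighbors are scaled by a factor $\eta(t)$, when the state is a $d$-dimensional parameter. The network is strongly connected, priors and likelihoods are smooth and positive, and each agent receives independent signals that identify some of the coordinates. If every coordinate is observed by someone, the agents learn whenever $\sum_{u<t}\eta(u)/\log t\to\infty$. The main result shows that this order cannot be improved. Suppose that nobody observes all coordinates, that any two neighbors together do, and that $t\eta(t)\to c\in(0,\infty)$. There is a critical value $c^*$, determined by a Lyapunov exponent, such that everyone learns almost surely if $c>c^*$. If $c<c^*$, then learning, consensus and correct forecasting all fail almost surely. For two symmetric agents, $c^*$ grows linearly with the dimension.

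**Keywords** Consensus, continuous state, Lyapunov exponent, social learning, time-varying weights.

## 1 Introduction

People often listen less to others as their own experience grows. How quickly can they do so and still learn what only others can observe? In the model of Jadbabaie, et al. [1], each agent averages her Bayesian posterior with her neighbors' beliefs. Liu, et al. [2] multiplied the weights on neighbors by a factor $\eta(t)$. For finitely many states, they obtained correct forecasts without a lower bound on $\eta(t)$, and consensus and learning with one. Their simulations succeeded with $\eta(t)=1/t$ and failed with $\eta(t)=1/t^2$, and they asked how fast $\eta(t)$ may decrease.

Later work on this question also assumes finitely many states. Molavi, et al. [3] proved learning under $t\eta(t)\to\infty$ for a class of rules that aggregate before applying Bayes' rule. Oukaci, et al. [4] extended this to heterogeneous rules under the same condition. Uribe and Jadbabaie [5] treated the log-linear rule on switching graphs, and their converse rests on a loss of ergodicity of the weight matrices. For the rule of [1, 2], Parasnis, et al. [6] allowed arbitrarily long periods of poor connectivity. Continuous states were studied by Nedić, et al. [7], for the log-linear rule with weights that do not vanish.

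This paper shows that, for a continuous state, the schedule $1/t$ simulated in [2] has exactly the critical order. When neighbors have complementary information and $\eta(t)\sim c/t$, the probability of learning jumps from zero to one at a constant $c^*$. Below $c^*$, all three conclusions of [2] fail. This happens even though the weight matrices are ergodic and the same schedule succeeds for finite state sets. Consequently the condition $t\eta(t)\to\infty$ cannot be replaced by any finite limit that works in all dimensions.

The intuition is as follows. After $t$ signals, an agent quickly discards any opinion that conflicts with her own data by more than about $t^{-1/2}$. Complementary neighbors therefore reinforce each other only in a region of volume about $t^{-d/2}$ around the truth. With weights $c/t$, the belief density there grows like a power $t^{\Lambda(c)}$ as long as the region holds little mass. The outcome depends on whether $\Lambda(c)$ exceeds $d/2$.

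Several tools are borrowed. The weighted logarithmic submartingale comes from [1, 2]. Tests and square-root martingales are standard in Bayesian consistency [8, 9]. Deciding between persistence and extinction by a growth rate near extinction is a method from stochastic population dynamics [10], where related exponents describe dispersal among patches [11].

Section 2 gives the setting. Section 3 states and proves the results. Section 4 presents an explicit example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

There are $n\ge2$ agents. The matrix $A=[a_{ij}]$ is row-stochastic and irreducible, with positive diagonal. The neighbors of agent $i$ form the set $N_i=\{j\ne i:a_{ij}>0\}$. Let $v$ be the positive probability vector with $v^{\rm T}A=v^{\rm T}$, and let $A^\circ$ be $A$ with its diagonal replaced by zeros.

### 2.2 States and Beliefs

The state set $\Theta$ is a compact box in $\mathbb R^d$, with the true state $\theta^*$ in its interior. After translating and rescaling, we take $\theta^*=0$ and $[-4,4]^d\subset\Theta$. The belief $\mu_{i,t}$ of agent $i$ has density $f_{i,t}$. The prior densities $f_{i,0}$ are strictly positive and $C^2$ on $\Theta$. We write $\mu(\varphi)=\int\varphi\,d\mu$.

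### 2.3 Signal Structures

At time $t$, agent $i$ observes a signal $\omega^i_t$ in a finite set $S_i$. Signals are independent across agents and times. In state $\theta$ her signal has law $\ell_i^\theta$, which is strictly positive and $C^2$ in $\theta$. Put $\ell_i^*=\ell_i^0$.

Agent $i$ observes a set of coordinates $D_i\subset\{1,\dots,d\}$, of size $d_i$. This means that $\ell_i^\theta$ depends only on $\theta_{D_i}$ and that, for some $\kappa_0>0$,
$$|\ell_i^\theta-\ell_i^*|\ge\kappa_0|\theta_{D_i}|,\qquad\theta\in\Theta .$$
This inequality amounts to identifiability of her coordinates together with nonsingular Fisher information. The states that she cannot distinguish from the truth form $\overline\Theta_i=\{\theta:\theta_{D_i}=0\}$. We assume that $\bigcup_iD_i=\{1,\dots,d\}$.

### 2.4 Definitions of Social Learning

**Definition 2.1** Let $m_{i,t}=\int\ell_i^\theta\,\mu_{i,t}(d\theta)$. Agent $i$ *forecasts correctly* if $m_{i,t}\to\ell_i^*$.

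**Definition 2.2** Agents $i$ and $j$ *reach consensus* if $\mu_{i,t}(\varphi)-\mu_{j,t}(\varphi)\to0$ for every continuous $\varphi$. Agent $i$ *learns* if $\mu_{i,t}(|\theta|\ge r)\to0$ for every $r>0$.

## 3 Social Learning with Vanishing Weights

### 3.1 Belief Updating Rule

As in [2], let $\eta(t)\in(0,1]$ be deterministic and let $A(t)=(1-\eta(t))I+\eta(t)A$. Beliefs evolve by
$$f_{i,t+1}(\theta)=a_{ii}(t)\frac{\ell_i^\theta}{m_{i,t}}f_{i,t}(\theta)+\sum_{j\in N_i}a_{ij}(t)f_{j,t}(\theta).\tag{1}$$
In any update from $t$ to $t+1$, ratios such as $\ell_i^\theta/m_{i,t}$ are evaluated at $\omega^i_{t+1}$. Note that $v^{\rm T}A(t)=v^{\rm T}$ and $a_{ii}(t)\ge a_{ii}>0$.

### 3.2 Assumptions and Main Results

The conditions of Section 2 are in force throughout.

**Theorem 3.1** *If $\sum_{u<t}\eta(u)/\log t\to\infty$, then all agents learn almost surely.*

The threshold is proved under one more condition.

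**Assumption 3.2** (Complementary neighbors) For every $i$ we have $d_i<d$, and $D_i\cup D_j=\{1,\dots,d\}$ for all $j\in N_i$.

This assumption can be met on every network. For two agents, it only says that neither can learn alone.

Let $W_i$ be independent standard Brownian motions in $\mathbb R^{d_i}$, and let $Z_i(\tau)=e^{-\tau/2}W_i(e^\tau)$ be the associated stationary Ornstein–Uhlenbeck processes. Let $G(\tau)$ be the fundamental matrix of
$$\frac{dx_i}{d\tau}=\frac{d_i}{2}x_i+c\sum_{j\in N_i}a_{ij}\,e^{(|Z_i|^2-|Z_j|^2)/2}\,x_j,\tag{2}$$
and put $\Lambda(c)=\lim_{\tau\to\infty}\tau^{-1}\log\|G(\tau)\|$.

**Proposition 3.3** *Under Assumption 3.2, this limit exists almost surely, is deterministic, and is continuous and nondecreasing in $c>0$. There is a unique $c^*>0$ with $\Lambda(c^*)=d/2$. Moreover, $c^*\le1/(2\varrho)$, where $\varrho$ is the spectral radius of $\operatorname{diag}(d-d_i)^{-1}A^\circ$.*

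Thus $c^*$ depends only on $A$ and the dimensions, and not on the priors or likelihoods.

**Theorem 3.4** *Suppose that Assumption 3.2 holds and $t\eta(t)\to c\in(0,\infty)$.*

*(a) If $c>c^*$, there is $a>0$ such that, almost surely, $\mu_{i,t}(|\theta|\ge r)=O(t^{-a})$ for all $i$ and all $r>0$.*

*(b) If $c<c^*$, then almost surely, for every agent $i$ and every open set $U$ meeting $\overline\Theta_i$,*
$$\liminf_{t\to\infty}\frac1{\log t}\sum_{u=1}^t\frac{\mu_{i,u}(U)}u>0.\tag{3}$$
*Almost surely, no agent learns, no two neighbors reach consensus, and no agent forecasts correctly.*

In the proofs, $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on time or on the history. We write $\mathbb P_t$, $\mathbb E_t$ and $\|\cdot\|_t$ for probability, expectation and $L^2$ norm given the signals up to time $t\ge1$. Standard martingale results are in [12]. We often use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

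**Proof of Proposition 3.3** Let $\|\cdot\|$ be the sum of the entries. For a nonnegative, nonzero solution of (2), put $g_i=e^{-|Z_i|^2/2}x_i$ and $\pi_i=g_i/\sum_jg_j$. Write $dZ_i=-\frac12Z_i\,d\tau+d\widetilde W_i$. Itô's formula gives
$$dg_i=g_i\big(|Z_i|^2d\tau-Z_i\cdot d\widetilde W_i\big)+c\sum_{j\in N_i}a_{ij}g_j\,d\tau .$$
Hence $\log\sum_ig_i$ has quadratic variation rate $\sum_i\pi_i^2|Z_i|^2$ and drift
$$\sum_i\Big(\pi_i-\frac{\pi_i^2}2\Big)|Z_i|^2+c\sum_i\sum_{j\in N_i}a_{ij}\pi_j.\tag{4}$$
In particular, $\log\|G(1)\|$ is integrable. Since $G(\tau)$ is nondecreasing in $\tau$, the subadditive ergodic theorem [13] shows that the limit exists and equals $\inf_{T\in\mathbb N}T^{-1}\mathbb E\log\|G(T)\|$. For $c>0$ the matrix $G(1)$ is positive, so all nonnegative unit initial vectors give this growth rate, uniformly.

The entries of $G(\tau)$ are power series in $c$ with nonnegative coefficients. So $\Lambda$ is nondecreasing and convex in $\log c$, and hence continuous. The infimum formula gives $\Lambda(0+)=\Lambda(0)=\max_id_i/2<d/2$.

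The same expansion shows that $\log\|G(\tau)\|$ is a convex function of the paths $|Z_i(\cdot)|^2$. By Jensen's inequality, replacing $|Z_i|^2$ by its mean cannot increase the exponent. The resulting constant matrix is similar to $\operatorname{diag}(d_i/2)+cA^\circ$, whose Perron eigenvalue equals $d/2$ at $c=1/(2\varrho)$. Thus $\Lambda(1/(2\varrho))\ge d/2$. Existence of $c^*$ follows from continuity, and uniqueness from convexity. ▮

### 3.3 Basic Estimates and the Sufficient Condition

Call a positive function $h$, defined on a box containing $[-4,4]^q$, *$t$-regular* if $\log h(x)+C_0t|x|^2$ is convex.

**Lemma 3.5** *For a suitable $C_0$, the density $f_{i,t}$, its coordinate sections and marginals, and their powers with exponent in $(0,1]$ are $t$-regular. Also $\log f_{i,t}$ is $Ct$-Lipschitz, and $f_{i,t}\le Ct^d$. Every $t$-regular $h$ satisfies*
$$h(x)\le C_1t^{q/2}\int_{|x'-x|\le t^{-1/2}}h(x')\,dx',\qquad|x|\le3.\tag{5}$$
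*If $h$ is also a probability density, then $H=\log(C_1t^{q/2}/h)$ satisfies*
$$0\le H(x)\le2H(x')+Ct|x-x'|^2,\qquad|x|,|x'|\le1.\tag{6}$$

*Proof* Multiplication by a likelihood changes the gradient and Hessian of the logarithm by bounded amounts. Sums and integrals preserve log-convexity, by Hölder's inequality, and they preserve Lipschitz bounds on logarithms. This gives regularity and the Lipschitz bound. The bound on $f_{i,t}$ follows because its integral is one.

For (5), apply Jensen's inequality to the convex function $x'\mapsto h(x')e^{C_0t|x'-x|^2}$. For (6), midpoint convexity gives $H(x)+H(2x'-x)\le2H(x')+2C_0t|x-x'|^2$, and $H(2x'-x)\ge0$ by (5). ▮

Put $e_t=\sum_i|m_{i,t}-\ell_i^*|^2$.

**Lemma 3.6** *Let $\nu$ be a nonzero finite measure on $\Theta$ and $w$ a positive vector. Define*
$$h_i(t)=\int f_{i,t}\,d\nu,\qquad\lambda_i=\frac{\int\ell_i^\theta f_{i,t}\,d\nu}{h_i(t)},\qquad\pi_i=\frac{w_ia_{ii}(t)h_i(t)}{w^{\rm T}A(t)h(t)}.$$
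*Then $w^{\rm T}h(t+1)=(1+\xi)\,w^{\rm T}A(t)h(t)$, where $\xi=\sum_i\pi_i(\lambda_i/m_{i,t}-1)$, and*
$$\mathbb E_t\sqrt{1+\xi}\le\exp\Big(Ce_t-\kappa\sum_i\pi_i^2|\lambda_i-\ell_i^*|^2\Big).\tag{7}$$
*The constants do not depend on $\nu$ or $w$. If each agent $i$ instead draws her signals from some $\ell_i^{\theta^i}$, then (7) holds with that law replacing $\ell_i^*$, also in $e_t$.*

*Proof* The identity follows from (1). Since $\sum_i\pi_i\le1$, the variable $1+\xi$ lies in a fixed compact subset of $(0,\infty)$. So $\sqrt{1+\xi}\le1+\xi/2-\kappa\xi^2$.

The function $\lambda_i/m_{i,t}-1$ has mean zero under $m_{i,t}$. Together with independence and positivity of the likelihoods, this gives
$$|\mathbb E_t\xi|\le C\sum_i\pi_i|\lambda_i-m_{i,t}|\,|m_{i,t}-\ell_i^*|,\qquad\operatorname{Var}_t\xi\ge\kappa\sum_i\pi_i^2|\lambda_i-m_{i,t}|^2 .$$
Young's inequality and the triangle inequality yield (7). ▮

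**Proof of Theorem 3.1** By concavity of the logarithm, $\sum_iv_i\log f_{i,t}(0)$ increases at step $t$ by at least $\sum_iv_ia_{ii}(t)\log(\ell_i^*/m_{i,t})$. This variable has conditional mean at least $\kappa e_t$ and conditional variance at most $Ce_t$. The martingale strong law and the bound $f_{i,t}\le Ct^d$ give $\sum_{u<t}e_u=O(\log t)$ almost surely.

Fix $r>0$ and a state with $|\theta|\ge r$. Some agent $k$ has $|\ell_k^\theta-\ell_k^*|\ge\kappa r$. Let $\mathbf e_k$ denote the $k$th unit vector. By irreducibility, $\zeta^{\rm T}(A-I)=(\mathbf e_k-v)^{\rm T}$ has a solution $\zeta$. Take $w=v+\varepsilon\zeta$, with $\varepsilon$ so small that $v/2\le w\le2v$, and put $Q_t=w^{\rm T}f_t(\theta)$. In Lemma 3.6 with $\nu=\delta_\theta$,
$$w^{\rm T}A(t)f_t(\theta)=Q_t+\varepsilon\eta(t)\big(f_{k,t}(\theta)-v^{\rm T}f_t(\theta)\big)\le Q_t\big(1+\varepsilon\eta(t)(C\pi_k-\tfrac12)\big).$$
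For small $\varepsilon$, depending on $r$ but not on $\theta$, it follows that
$$\mathbb E_t\sqrt{Q_{t+1}/Q_t}\le\exp\big(Ce_t+C\varepsilon\eta(t)\pi_k-\varepsilon\eta(t)/4-\kappa r^2\pi_k^2\big)\le\exp\big(Ce_t-\varepsilon\eta(t)/8\big).$$

Apply Markov's inequality at the $O(t^d)$ points of a $1/t$-net of $\{|\theta|\ge r\}$. By the Borel–Cantelli lemma, almost surely for large $t$, all net points satisfy
$$\sqrt{Q_t}\le t^{d+2}\exp\Big(C\sum_{u<t}e_u-\frac\varepsilon8\sum_{u<t}\eta(u)\Big).$$
The right side tends to zero. The Lipschitz bound of Lemma 3.5 extends this convergence uniformly to $\{|\theta|\ge r\}$. ▮

### 3.4 The Density at the True State

From now on the hypotheses of Theorem 3.4 hold, so $\kappa/t\le\eta(t)\le C/t$. When discussing agent $i$, write $\theta=(y,z)$ with $y=\theta_{D_i}$, and let $p_{i,t}(y)=\int f_{i,t}(y,z)\,dz$. Define
$$\phi_i(t)=t^{-d/2}f_{i,t}(0),\qquad\phi(t)=\sum_iv_i\phi_i(t),\qquad P_i(t)=t^{-d_i/2}p_{i,t}(0),$$
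$$b_i(t)=\mu_{i,t}(|\theta_{D_i}|),\qquad B_t=\sum_ib_i(t)^2.$$
Thus $b_i(t)$ is agent $i$'s mean error in her own coordinates, and $e_t\le CB_t$. By (5), $\phi_i$ and $P_i$ are bounded above.

Let $\alpha_i(t)\in(0,1)$ be the share of $p_{i,t+1}(0)$ supplied by neighbors, so that
$$(1-\alpha_i(t))\,p_{i,t+1}(0)=a_{ii}(t)\frac{\ell_i^*}{m_{i,t}}p_{i,t}(0).\tag{8}$$
In particular, $P_i(t+1)\ge\kappa P_i(t)$. Applying (5) to the section $f_{j,t}(0,\cdot)$ and to the $y$-marginal of $f_{j,t}$ gives
$$\underline\alpha(t):=\frac\kappa t\min_j\phi_j(t)\ \le\ \alpha_i(t)\ \le\ \frac C{tP_i(t)}\sum_{j\in N_i}\mu_{j,t}\big(|\theta_{D_i}|\le t^{-1/2}\big).\tag{9}$$

**Lemma 3.7** *There is an adapted process $\Psi_t\ge1$, within constant factors of $\prod_iP_i(t)^{-1/2}$, such that*
$$\mathbb E_t\Psi_{t+1}\le\Psi_t\,e^{C/t-\kappa B_t},\qquad\log\Psi_t\le C(1+tB_t).\tag{10}$$

*Proof* Fix $i$. Let $\varphi$ range over the constant $1$ and the functions $\varphi_\omega(\theta)=1+\mathbf 1\{\ell_i^\theta(\omega)>\ell_i^*(\omega)\}$, $\omega\in S_i$. Put
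$$\psi_i(t)=\sum_\varphi\sqrt{\mu_{i,t}(\varphi)/P_i(t)},\qquad\lambda_\varphi=\mu_{i,t}(\varphi\ell_i^\theta)/\mu_{i,t}(\varphi).$$
Since $1\le\varphi\le2$, Equations (1) and (8) give
$$\psi_i(t+1)\le(1+C/t)\sum_\varphi\sqrt{\mu_{i,t}(\varphi)/P_i(t)}\;\sqrt{\lambda_\varphi/\ell_i^*}.$$
Here $\mathbb E_t\sqrt{\lambda_\varphi/\ell_i^*}\le1-\kappa|\lambda_\varphi-\ell_i^*|^2$. Moreover,
$$\mu_{i,t}\big((\ell_i^\theta(\omega)-\ell_i^*(\omega))_+\big)=\mu_{i,t}(\varphi_\omega)(\lambda_{\varphi_\omega}-\ell_i^*)(\omega)-(\lambda_1-\ell_i^*)(\omega).$$
Summing over $\omega$ shows that $\max_\varphi|\lambda_\varphi-\ell_i^*|\ge\kappa b_i(t)$. The terms of $\psi_i(t)$ are comparable, and different agents' signals are independent. So the first inequality holds for $\Psi_t=C\prod_i\psi_i(t)$.

For the second, suppose that $b_i(t)\le1/2$. Half of the mass of $p_{i,t}$ lies within distance $2b_i(t)$ of $0$, so $p_{i,t}\ge\kappa b_i(t)^{-d_i}$ somewhere in that ball. By (6), $\log(1/P_i(t))\le C(1+tb_i(t)^2)$. If $b_i(t)>1/2$, the same bound follows from $P_i(t)\ge e^{-Ct}$. ▮

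By (10), we can fix $K$ such that
$$\Psi_t>K\quad\Longrightarrow\quad\mathbb E_t\Psi_{t+1}\le\Psi_t\,e^{-\kappa(B_t+1/t)}.\tag{11}$$
Let $\sigma(s)$ be the first time $t\ge s$ with $\Psi_t\le K$, and put
$$\Delta(s,t)=\sum_{s\le u<t}(B_u+1/u)+\max_{s\le u\le t}\Big|\log\frac{\phi(u)}{\phi(s)}\Big|.$$

**Lemma 3.8** *The time $\sigma(s)$ is almost surely finite. For $t\ge s$ we have $\mathbb E_s\Psi_t\le\max(\Psi_s,C)$ and*
$$\|\Delta(s,t)\|_s\le C\big(1+\log\Psi_s+\log(t/s)\big),\qquad\|\Delta(s,\sigma(s))\|_s\le C(1+\log\Psi_s).\tag{12}$$
*Almost surely, for all large $s$ and all $t\ge s$,*
$$\log\Psi_t+\sum_{s\le u<t}B_u\le C\log(t/s)+C\log\log s.\tag{13}$$
*In particular, $1/P_i(t)\le(\log t)^C$ eventually, and $\sum_{u\le t}B_u=O(\log t)$.*

*Proof* By (10) and (11), $\mathbb E_t\Psi_{t+1}\le(1-\kappa/t)\Psi_t+C/t$. This gives the bound on $\mathbb E_s\Psi_t$.

The process $\Psi_t\exp\sum_{s\le u<t}(\kappa B_u-C/u)$ is a supermartingale. So is $\Psi_t\exp\big(\kappa\sum_{s\le u<t}(B_u+1/u)\big)$ when stopped at $\sigma(s)$. Since $\Psi\ge1$, these give exponential moments for the sums in $\Delta$. Hence $\sigma(s)<\infty$, and the sums obey (12).

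In Lemma 3.6 with $w=v$ and $\nu=\delta_0$, we have $|\mathbb E_t\xi|\le Ce_t$ and $\xi^2\le Ce_t$. So the increments of $\log\phi$ have conditional mean and variance $O(B_t+1/t)$. Doob's $L^2$ inequality completes the proof of (12).

Finally, start the first supermartingale at $s=2^k$. It exceeds $k^2$ with probability $O(k^{-2})$. The Borel–Cantelli lemma gives (13) for dyadic $s$, and hence for all large $s$. ▮

**Lemma 3.9** *Suppose that after time $s$ each agent $k$ draws her signals from $\ell_k^{\theta^k}$. If $s+n\le t\le3s$, then for all $i$, $j$ and $\theta$,*
$$\mathbb E_s\log f_{j,t}(\theta)\ge\log f_{i,s}(\theta)-n\log\frac t{t-s}-C-C(t-s)\max_k|\theta-\theta^k|^2.$$

*Proof* Iterating (1) bounds $f_{j,t}(\theta)/f_{i,s}(\theta)$ below by a sum over paths from $(i,s)$ to $(j,t)$. Each path contributes its product of weights, times a factor $\ell_k^\theta/m_{k,u}$ whenever it rests at an agent $k$. The expected logarithm of this factor is at least $-D_{\rm KL}(\ell_k^{\theta^k}\|\ell_k^\theta)\ge-C|\theta-\theta^k|^2$.

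Fix a route from $i$ to $j$ with $q<n$ edges. The paths following it have total weight at least $\kappa\binom{t-s}qt^{-q}$, which is at least a constant times $((t-s)/t)^n$. Jensen's inequality finishes the proof. ▮

The next lemma is the central step. It identifies the growth rate of $\phi$ when $\phi$ is small.

**Lemma 3.10** *For every $\varepsilon>0$ and every sufficiently large integer $L$, there are $M$ and $T$ with the following property. If $s\ge T$, $\Psi_s\le K$ and $\phi(s)\le e^{-M}$, then*
$$\mathbb P_s\left(\Big|\log\frac{\phi(Ls)}{\phi(s)}-\Big(\Lambda(c)-\frac d2\Big)\log L\Big|\ge\varepsilon\log L\right)\le\varepsilon.$$

*Proof* Fix $L$, and take any sequence of histories with $s\to\infty$, $\Psi_s\le K$ and $\phi(s)\to0$. All probabilities are conditional on these histories.

By (6), the logarithms of the densities $s^{-d_i/2}p_{i,s}(y/\sqrt s)$ are locally uniformly bounded. By regularity they are therefore locally uniformly Lipschitz. Along a subsequence, these densities converge locally uniformly to functions $\bar p_i$, and the vector $f_s(0)/v^{\rm T}f_s(0)$ converges to some $h^0$. Every such limit satisfies $\int\bar p_i\le1$ and $\bar p_i\le C$, and $\log\bar p_i$ is bounded by $C$ and $C$-Lipschitz on the unit ball. Here $C$ does not depend on $L$ or on the sequence.

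For $s\le u\le t\le Ls$, define
$$\mathcal L_i^{u,t}(\theta)=\prod_{u<k\le t}\frac{\ell_i^\theta(\omega^i_k)}{\ell_i^*(\omega^i_k)},\qquad w_i(t)=\prod_{s\le u<t}\frac{m_{i,u}}{a_{ii}(u)\ell_i^*}.$$
Ville's inequality shows that $\max_{t\le Ls}w_i(t)$ is bounded in probability. By (8), $w_i(t)\ge p_{i,s}(0)/p_{i,t}(0)\ge\kappa L^{-d/2}$. Iterating (1) and integrating over $\Theta$ gives
$$w_i(t)=\mu_{i,s}(\mathcal L_i^{s,t})+\sum_{u=s}^{t-1}\sum_{j\in N_i}a_{ij}(u)\,w_i(u+1)\,\mu_{j,u}(\mathcal L_i^{u+1,t}).\tag{14}$$

*Step 1: Neighbors supply little mass that agent $i$ can accept.* For $j\in N_i$ and $R,R'>0$, Assumption 3.2 gives
$$\mu_{j,u}\big(|\theta_{D_i}|\le R/\sqrt s\big)\le\mu_{j,u}\big(|\theta|\le(R+R')/\sqrt s\big)+\sqrt s\,b_j(u)/R'.$$
By (12), $\max_{s\le u\le Ls}\phi(u)\to0$ in probability. By (6), the first term on the right then tends to zero in probability, uniformly in $u$. Also $\sqrt s\,b_j(u)/u\le1/u+B_u$, and the sum of these terms has bounded mean. Letting $s\to\infty$ and then $R'\to\infty$ gives
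$$\mathbb E_s\sum_{s\le u<Ls}\frac1u\,\mu_{j,u}\big(|\theta_{D_i}|\le R/\sqrt s\big)\to0.\tag{15}$$

*Step 2: The limit of $w_i$.* Let $t/s\to\rho\in(1,L]$, and fix $0<\beta<\rho-1$. Let $\mathcal G$ be the event that the empirical law of agent $i$'s last $\lfloor\beta s\rfloor$ signals up to time $t$ is within $\kappa_0R/(2\sqrt s)$ of $\ell_i^*$. Chebyshev's inequality, applied under $\ell_i^*$ and under $\ell_i^\theta$, gives
$$\mathbb P_s(\mathcal G^c)\le\frac C{\beta R^2},\qquad\mathbb E_u\big[\mathbf 1_{\mathcal G}\mathcal L_i^{u,t}(\theta)\big]\le\frac C{\beta R^2}$$
whenever $u\le t-\beta s$ and $|\theta_{D_i}|>R/\sqrt s$. In all cases $\mathbb E_u\mathcal L_i^{u,t}(\theta)=1$.

Remove the factors $w_i(u+1)$, which are bounded in probability, from the double sum in (14). By (15), what remains has expectation on $\mathcal G$ at most $C\beta+C_L/(\beta R^2)+o(1)$. The term $C\beta$ accounts for the last $\beta s$ times. Taking $R$ large and $\beta$ small shows that the double sum tends to zero in probability. The same test shows that the part of $\mu_{i,s}(\mathcal L_i^{s,t})$ from $|\theta_{D_i}|>R/\sqrt s$ is small in probability for large $R$.

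On the remaining region, expand the log-likelihood to second order and apply Donsker's theorem. With $\mathcal I_i$ the Fisher information matrix, a Skorokhod coupling gives, jointly for all $i$ and in probability,
$$w_i(t)\to\bar w_i(\rho):=\int\exp\Big(y^{\rm T}\mathcal I_i^{1/2}W_i(\rho-1)-\frac{\rho-1}2\,y^{\rm T}\mathcal I_iy\Big)\bar p_i(y)\,dy.$$

*Step 3: The limit of the densities at the truth.* Put $h_i(t)=w_i(t)f_{i,t}(0)/v^{\rm T}f_s(0)$. By (1),
$$h_i(t+1)=h_i(t)+\eta(t)\sum_{j\in N_i}a_{ij}\frac{w_i(t+1)}{w_j(t)}h_j(t).$$
The ratios converge in probability at each $\rho$, and their suprema are bounded in probability. So they converge in probability in $L^1([1,L])$. By Gronwall's inequality, $h(\lfloor\rho s\rfloor)$ converges to the solution of
$$\bar h_i'(\rho)=\frac c\rho\sum_{j\in N_i}a_{ij}\frac{\bar w_i}{\bar w_j}\bar h_j,\qquad\bar h(1)=h^0.$$
Consequently, in probability,
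$$L^{d/2}\phi(Ls)/\phi(s)\to X_L:=\sum_iv_i\bar h_i(L)/\bar w_i(L).\tag{16}$$

*Step 4: The growth rate of $X_L$.* Put $\tau=\log(\rho-1)$ and complete the square in $\bar w_i$. What remains is the average of $\bar p_i$ under a Gaussian law whose mean and covariance tend to zero almost surely. Hence, as $\rho\to\infty$,
$$\bar w_i(\rho)=(1+o(1))\,\gamma_i\,e^{-d_i\tau/2+|Z_i(\tau)|^2/2},\qquad\kappa\le\gamma_i\le C,$$
with constants $\gamma_i$, uniformly over the possible limits $\bar p_i$. So $x_i=e^{d_i\tau/2}\bar h_i/\gamma_i$ solves (2), with each off-diagonal coefficient multiplied by $1+o(1)$.

On any fixed interval $(1,\rho_1]$, the suprema of $\bar w_i$ and $1/\bar w_i$ are bounded in probability, uniformly over the limits. This follows from Ville's inequality and the lower bound on $\bar p_i$. Thus $v^{\rm T}\bar h(\rho_1)$, which is at least $1$, is uniformly bounded in probability.

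After a large $\rho_1$, compare $x$ with the solutions of (2) for parameters slightly above and below $c$. By continuity of $\Lambda$, we get $\log X_L/\log L\to\Lambda(c)$ in probability, uniformly in $\bar p_i$ and $h^0$.

Choose $L$ so large that $\mathbb P(|\log X_L/\log L-\Lambda(c)|\ge\varepsilon)<\varepsilon$ for all these limits. If no $M$ and $T$ had the stated property, a sequence of violating histories would contradict (16). ▮

### 3.5 Proof of Theorem 3.4

Given a time $\sigma_0\ge T$ with $\Psi_{\sigma_0}\le K$, define $\sigma_{k+1}=\sigma(L\sigma_k)$ and $Y_k=\log\phi(\sigma_k)$. By Lemma 3.8, with $C$ independent of $L$,
$$\|\Delta(\sigma_k,L\sigma_k)\|_{\sigma_k}\le C\log L,\qquad\|\Delta(L\sigma_k,\sigma_{k+1})\|_{\sigma_k}\le C.$$
When $Y_k\le-M$, Lemma 3.10 and the Cauchy–Schwarz inequality give
$$\big|\mathbb E_{\sigma_k}(Y_{k+1}-Y_k)-(\Lambda(c)-d/2)\log L\big|\le(\varepsilon+C\sqrt\varepsilon)\log L+C.$$
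Fix $\varepsilon$ small, then $L\ge3$ large, and then $M$ and $T\ge n$. On $\{Y_k\le-M\}$, the conditional drift of $Y_k$ is now at least $1$ if $c>c^*$, and at most $-1$ if $c<c^*$.

In all cases the increments of $Y_k$ and of $\log\sigma_k$ have bounded conditional second moments. Almost surely, the martingale part of $Y_k$ is $o(k)$, and
$$\log\sigma_k\le Ck\ \text{ eventually},\qquad\Delta(\sigma_k,\sigma_{k+1})=o(k).\tag{17}$$

**Part (a).** *Step 1: Agents accept a substantial inflow.* The drift of $Y_k$ is at least $1-C\mathbf 1\{Y_k>-M\}$, while $Y_k$ is bounded above. So the indices with $Y_k>-M$ have lower density at least $1/C$.

For such $k$, Lemma 3.9 gives $\mathbb E_{\sigma_k}\log\phi_j(u)\ge-C$ for all $j$ and $2\sigma_k\le u<3\sigma_k$. Since each $\phi_j$ is bounded above, $\mathbb E_{\sigma_k}\min_j\phi_j(u)\ge\kappa$. The bounded variable $\sum_{2\sigma_k\le u<3\sigma_k}\underline\alpha(u)$ therefore has conditional mean bounded away from zero. By the martingale strong law and (17), there is a constant $a>0$ such that, almost surely for large $t$,
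$$\Gamma_t:=\sum_{1\le u<t}\underline\alpha(u)\ge2a\log t.\tag{18}$$

*Step 2: The inflow dilutes false states.* Fix a coordinate $l$ and $r>0$. Put $U=\{|\theta_l|\ge r\}$ and $V_l=\{i:l\notin D_i\}$. No two agents in $V_l$ are neighbors. Fix $\beta\in(0,1/3)$, and let $\gamma=1-\beta$ and $q_{i,t}=(f_{i,t}/P_i(t))^\gamma$. Constants may now depend on $r$ and $\beta$.

Strong concavity gives $\mathbb E(\ell_i^\theta/\ell_i^*)^\gamma\le e^{-\kappa_1|\theta_{D_i}|^2}$ for some $\kappa_1>0$. By (1), (8), (9) and subadditivity of $x^\gamma$,
$$\mathbb E_tq_{i,t+1}\le e^{-\gamma\underline\alpha(t)}(1+1/t)^{\gamma d_i/2}e^{-\kappa_1|\theta_{D_i}|^2}q_{i,t}+\epsilon_t\sum_{j\in N_i}q_{j,t}.\tag{19}$$
Here $\epsilon_t=C(t\min_iP_i(t))^{-\gamma}$, which is $t^{-\gamma+o(1)}$ almost surely.

For $i\notin V_l$, let $F_i(t)=\int_Uq_{i,t}\,d\theta$. For $i\in V_l$, let
$$F_i(t)=\int_U\Omega_i(t|y|^2)\,q_{i,t}\,d\theta,\qquad\Omega_i(x)=\min_{0<x'\le x}(x')^{-\gamma d_i/2}e^{\kappa_1x'}.$$
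The weight $\Omega_i$ is bounded below and is constant for large $x$. The function $\Omega_i(x)x^{\gamma d_i/2}e^{-\kappa_1x}$ is nonincreasing, so
$$\Omega_i((t+1)|y|^2)\,(1+1/t)^{\gamma d_i/2}e^{-\kappa_1|y|^2}\le\Omega_i(t|y|^2).$$

For $i\in V_l$, the set $U$ places no restriction on $y$. The singularity $|y|^{-\gamma d_i}$ is integrable, since $\gamma<1$. Applying (5) in $y$ therefore gives $\int_U\Omega_i((t+1)|y|^2)q_{j,t}\le C\int_Uq_{j,t}$ for large $t$. Thus, for large $t$, (19) yields
$$\mathbb E_tF_i(t+1)\le e^{-\gamma\underline\alpha(t)}F_i(t)+C\epsilon_t\sum_{j\notin V_l}F_j(t),\qquad i\in V_l,$$
$$\mathbb E_tF_i(t+1)\le(1-\kappa)e^{-\gamma\underline\alpha(t)}F_i(t)+C\epsilon_t\sum_jF_j(t),\qquad i\notin V_l.$$

Put $F=\sum_{i\in V_l}F_i+t^{-2\beta}\sum_{i\notin V_l}F_i$. Then $\mathbb E_tF(t+1)\le(1+\delta_t)e^{-\gamma\underline\alpha(t)}F(t)$, where
$$\delta_t=C\epsilon_tt^{-2\beta}+(C\epsilon_tt^{2\beta}-\kappa)_+$$
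is adapted and almost surely summable. Hence $e^{\gamma\Gamma_t}F(t)/\prod_{u<t}(1+\delta_u)$ is a supermartingale from some fixed time on. By (18), $F(t)=O(t^{-2\gamma a})$.

Since $f_{i,t}\le Ct^d$ and $P_i\le C$,
$$\mu_{i,t}(U)\le Ct^{d\beta}\int_Uq_{i,t}\,d\theta=O\big(t^{(d+2)\beta-2\gamma a}\big).$$
For small $\beta$ this is $O(t^{-a})$. As $l$ and $r$ were arbitrary, (a) follows.

**Part (b).** *Step 1: Almost surely, $\phi$ decays polynomially.* Let
$$\mathcal E=\{\limsup_t\log\phi(t)/\log t<0\}.$$
Start the sequence $\sigma_k$ with $Y_0\le-M'$, where $M'>M$. By the Hájek–Rényi–Chow inequality, the martingale part of $Y_k$ ever exceeds $M'-M+k/2$ with probability at most $C\sum_k(M'-M+k/2)^{-2}$. Fix $M'$ so that this is at most $1/2$. Outside that event, induction gives $Y_k\le-M-k/2$ for all $k$. By (17),
$$s\ge T,\quad\Psi_s\le K,\quad\phi(s)\le e^{-M'}\quad\Longrightarrow\quad\mathbb P_s(\mathcal E)\ge1/2.\tag{20}$$

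We next show that from any history with $s\ge T$ and $\phi(s)>e^{-M'}$, the situation in (20) is reached with probability bounded below. Constants may depend on $M'$.

Choose coordinates $l(i)\in D_i$ such that every agent fails to observe at least one of them. To do so, take a minimal set $\mathcal H$ of coordinates meeting every complement $D_j^c$. By Assumption 3.2, $|\mathcal H|\ge2$. By minimality, each $l\in\mathcal H$ has an agent $i_l$ with $D_{i_l}^c\cap\mathcal H=\{l\}$. Let $l(i_l)$ be the successor of $l$ in a cyclic order on $\mathcal H$, and choose the other $l(i)\in D_i$ arbitrarily.

Put $\theta^i=\mathbf e_{l(i)}/\sqrt s$. For a large integer $R$, let $\mathbb Q$ be the law under which agent $i$ draws her signals from $\ell_i^{\theta^i}$ during $(s,Rs]$. The constants below do not depend on $R$.

By (6), some agent has density at least $\kappa s^{d/2}$ at every $\theta^i$ at time $s$. Lemma 3.9 gives
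$$\mathbb E^{\mathbb Q}\log f_{i,2s}(\theta^i)\ge\tfrac d2\log s-C.$$
Each later increment of $\log f_{i,u}(\theta^i)$ has conditional mean at least $\kappa|m_{i,u}-\ell_i^{\theta^i}|^2-C/u$. Put $\tilde e_u=\sum_i|m_{i,u}-\ell_i^{\theta^i}|^2$. The upper bound (5), and Lemma 3.9 applied on $[(R-1)s,Rs]$, now give
$$\mathbb E^{\mathbb Q}\sum_{2s\le u<Rs}\tilde e_u\le C\log R,\qquad\mathbb E^{\mathbb Q}\log f_{j,Rs}(\theta^i)\ge\tfrac d2\log s-C\log R$$
for all $i$ and $j$. For each $j$, some $\theta^i$ lies in $\overline\Theta_j$. For this $i$, (5) gives $P_j(t)\ge\kappa t^{-d/2}f_{j,t}(\theta^i)$. Therefore $\mathbb E^{\mathbb Q}\log\Psi_{Rs}\le C\log R$.

On the other hand, $|\ell_i^*-\ell_i^{\theta^i}|^2\ge\kappa_0^2/s$ for every $i$. Apply Lemma 3.6 with $w=v$ and $\nu=\delta_0$, noting that $\sum_i\pi_i\ge\min_ia_{ii}$. It shows that
$$\sqrt{\phi(t)}\,\exp\Big(\kappa\frac{t-2s}s-C\sum_{2s\le u<t}\tilde e_u\Big),\qquad2s\le t\le Rs,$$
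is a $\mathbb Q$-supermartingale with bounded initial value. By Markov's inequality, for large $R$ the event
$$\{\phi(Rs)\le e^{-\kappa R},\ \log\Psi_{Rs}\le\sqrt R\}$$
has $\mathbb Q$-probability at least $1/2$. The relative entropy of $\mathbb Q$ with respect to $\mathbb P_s$ is at most $CR$. So this event has $\mathbb P_s$-probability at least $e^{-CR}$, uniformly in $s$.

On this event, (12) gives $\log\phi(\sigma(Rs))\le-\kappa R+C\sqrt R$ with conditional probability at least $1/2$. Fix $R$ so that this bound is at most $-M'$.

Together with (20), this shows that $\mathbb P_s(\mathcal E)\ge\kappa$ whenever $s\ge T$ and $\Psi_s\le K$. Such times occur infinitely often. Since $\mathbb P_s(\mathcal E)\to\mathbf 1_{\mathcal E}$ by Lévy's zero–one law, $\mathbb P(\mathcal E)=1$.

*Step 2: The accepted inflow is summable.* By Step 1, $\phi(t)\le t^{-a}$ eventually, for some random $a>0$. Let $U_s=\{|\theta|\le s^{-1/2}\}$. By (6), $\mu_{j,s}(U_s)\le C\sqrt{\phi(s)}$. By Lemma 3.6,
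$$\Big(\sum_jv_j\mu_{j,t}(U_s)\Big)^{1/2}\exp\Big(-C\sum_{s\le u<t}B_u\Big),\qquad t\ge s,$$
is a supermartingale. Ville's inequality, the Borel–Cantelli lemma and (13) give, almost surely for all large dyadic $s$ and all $t\ge s$,
$$\mu_{j,t}(U_s)\le s^{-a/2}(t/s)^C(\log s)^C.$$

Given $t$, take the largest dyadic $s\le t^{1-2\beta}/4$. For $\beta>0$ small in terms of $a$, we obtain $\mu_{j,t}(|\theta|\le2t^{\beta-1/2})\le t^{-a/4}$ eventually. For $j\in N_i$, Assumption 3.2 then gives
$$\mu_{j,t}\big(|\theta_{D_i}|\le t^{-1/2}\big)\le t^{-a/4}+t^{1/2-\beta}b_j(t).$$
By (9) and Lemma 3.8, for large $t$,
$$\alpha_i(t)\le(\log t)^C\big(t^{-1-a/4}+t^{-\beta}(1/t+B_t)\big).$$
This is summable, because $\sum_{u\le t}B_u=O(\log t)$.

*Step 3: Learning and consensus fail.* Let $\chi_t(z)=f_{i,t}(0,z)/p_{i,t}(0)$. By (1) and (8), $\chi_{t+1}\ge(1-\alpha_i(t))\chi_t$. Step 2 therefore gives $\inf_{t,z}\chi_t(z)>0$ almost surely.

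Let $U$ be an open set meeting $\overline\Theta_i$. Apply (5) in $y$ and integrate over a small ball in $z$. This gives $\liminf_t\mu_{i,t}(U)/P_i(t)>0$. By (10), $P_i(u)\ge\exp(-C-CuB_u)$. Jensen's inequality with weights $1/u$, together with $\sum_{u\le t}B_u=O(\log t)$, proves (3). Since $\overline\Theta_i\ne\{0\}$, no agent learns.

Now let $i\in N_j$, and pick $\theta'\in\overline\Theta_i\setminus\{0\}$. Then $\theta'_{D_j}\ne0$. Let $\varphi\ge0$ be continuous, positive at $\theta'$, and supported near $\theta'$. We have $\mu_{j,u}(\varphi)\le Cb_j(u)$, so $\sum_u\mu_{j,u}(\varphi)/u<\infty$. Comparison with (3) shows that $i$ and $j$ do not reach consensus.

*Step 4: Forecasts fail.* Keep $i$, $j$ and $\theta'$ as above. Take a ball $U$ about $\theta'$ so small that all mixtures of the laws $\ell_j^\theta$, $\theta\in U$, stay a fixed distance from $\ell_j^*$. For one such mixture $\lambda_t$, the mass $J_t=\mu_{j,t}(U)$ satisfies
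$$J_{t+1}\ge a_{jj}(t)J_t\frac{\lambda_t}{m_{j,t}}+\frac\kappa t\mu_{i,t}(U).\tag{21}$$

We have $\mathbb E_t(\lambda_t/\ell_j^*)^2\ge1+|\lambda_t-\ell_j^*|^2$. So there is $\delta>0$ such that $\mathbb E_tJ_{t+1}^2\ge(1+\delta)J_t^2$ whenever $t$ is large and $|m_{j,t}-\ell_j^*|\le\delta$. Start at any large time and stop when this last inequality first fails. Since $J_t\le1$, the stopped sum of $J_t^2$ has mean at most $1/\delta$. Hence $\sum_tJ_t^2<\infty$ almost surely on the event that $j$ forecasts correctly.

On that event, consider the sum of the terms $a_{jj}(u)J_u(\lambda_u/m_{j,u}-1)$ over $u\le t$. Its martingale part converges. Its predictable part is $O(\sum_{u\le t}J_u\sqrt{B_u})=O(\sqrt{\log t})$. Also $\sum_u(1-a_{jj}(u))J_u<\infty$. Summing (21) gives
$$J_{t+1}\ge\kappa\sum_{u=1}^t\frac{\mu_{i,u}(U)}u-O(\sqrt{\log t}).$$
By (3), the right side tends to infinity, which is impossible. So agent $j$ forecasts correctly with probability zero. Every agent has a neighbor, so this applies to all agents. ▮

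**Remark 3.11** The threshold is absent for finite $\Theta$, given positive priors and likelihoods, independent signals and an identifiable truth. There $f_{i,t}\le1$, so the first step in the proof of Theorem 3.1 gives $\sum_te_t<\infty$. The supermartingale in its second step then gives learning whenever $\sum_t\eta(t)=\infty$. This agrees with the simulations in [2].

**Remark 3.12** An isolated agent is Bayesian and forecasts correctly. So does an agent above the threshold. It is the intermediate range $0<c<c^*$ that spoils forecasts. The errors are rare: by Lemma 3.8, only $O(\log t)$ of the first $t$ forecasts miss by any fixed amount.

## 4 An Explicit Example

### 4.1 Two Agents with Different Coins

Each of two agents tosses her own $k$ coins in every period. The state lists all $2k$ biases. Both priors are uniform on $[0.1,0.9]^{2k}$, the truth is an interior point, and $a_{12}=a_{21}=w\in(0,1)$.

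**Proposition 4.1** *In this example,*
$$\frac{k^2}{4w(k+1)}\le c^*\le\frac k{2w}.$$

*Proof* The upper bound comes from Proposition 3.3. For the lower bound, put $X_i=|Z_i|^2$. The drift (4) equals
$$cw+\frac{X_1+X_2}2-\frac{\pi_2^2X_1+\pi_1^2X_2}2\ \le\ cw+\frac{X_1+X_2}2-\frac{X_1X_2}{2(X_1+X_2)}.$$
The $X_i$ are independent $\chi^2_k$ variables. Their sum has mean $2k$ and is independent of $X_1/(X_1+X_2)$, which has law $\mathrm{Beta}(k/2,k/2)$. So the last fraction has mean $k^2/(4(k+1))$. Hence $\Lambda(c)\le cw+k-k^2/(4(k+1))$, while $d/2=k$. ▮

For $k=3$ and $w=1/2$ we get $c^*\ge9/8$. With the schedule $\eta(t)=1/t$ of [2], these two agents almost surely fail to learn, to agree, and to forecast their own coins correctly.

### 4.2 Schedules That Work in Every Dimension

**Corollary 4.2** *Suppose that $t\eta(t)\to c\in(0,\infty]$. The schedule gives almost sure learning in every model of Section 2 if and only if $c=\infty$.*

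*Proof* If $c=\infty$, apply Theorem 3.1. Otherwise take $w=1/2$ and $k\ge2c+1$ in Proposition 4.1. Then $c^*>(k-1)/2\ge c$, and Theorem 3.4(b) applies. ▮

## 5 Conclusions

For a smooth finite-dimensional state, the lower bound on the weights in [2] can be relaxed to $t\eta(t)\to\infty$, and no finite positive limit works in all dimensions. With complementary neighbors, the exact boundary is $\Lambda(c)=d/2$. Everyone learns above it, while learning, consensus and correct forecasting fail almost surely below it.

Two cases remain open. One is the critical case $c=c^*$. The other is the location of the threshold when neighbors share unobserved coordinates, where only the sufficient condition of Theorem 3.1 is proved here.

## References

[1] Jadbabaie A, Molavi P, Sandroni A, and Tahbaz-Salehi A, Non-Bayesian social learning, *Games and Economic Behavior*, 2012, **76**(1): 210–225.

[2] Liu Q, Fang A, Wang L, and Wang X, Social learning with time-varying weights, *Journal of Systems Science and Complexity*, 2014, **27**: 581–593.

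[3] Molavi P, Tahbaz-Salehi A, and Jadbabaie A, A theory of non-Bayesian social learning, *Econometrica*, 2018, **86**(2): 445–490.

[4] Oukaci S, Rodríguez Farrés P, and Cerquides J, Non-Bayesian social learning with heterogeneous and time-varying aggregation rules, arXiv:2610.13611, 2026.

[5] Uribe C A and Jadbabaie A, On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs, arXiv:1812.09819, 2018.

[6] Parasnis R, Franceschetti M, and Touri B, Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity, arXiv:2010.06695, 2020.

[7] Nedić A, Olshevsky A, and Uribe C A, Distributed learning with infinitely many hypotheses, arXiv:1605.02105, 2016.

[8] Schwartz L, On Bayes procedures, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 1965, **4**: 10–26.

[9] Walker S, New approaches to Bayesian consistency, *The Annals of Statistics*, 2004, **32**(5): 2028–2043.

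[10] Hening A and Nguyen D H, Coexistence and extinction for stochastic Kolmogorov systems, *The Annals of Applied Probability*, 2018, **28**(3): 1893–1942.

[11] Evans S N, Ralph P L, Schreiber S J, and Sen A, Stochastic population growth in spatially heterogeneous environments, *Journal of Mathematical Biology*, 2013, **66**: 423–476.

[12] Hall P and Heyde C C, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[13] Kingman J F C, The ergodic theory of subadditive stochastic processes, *Journal of the Royal Statistical Society, Series B*, 1968, **30**(3): 499–510.
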